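# NetGate: When a network helps to find a large altered subnetwork, and when reporting a subnetwork hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for finding altered subnetworks assume that connectivity in an interaction network helps to identify altered genes. Reyna, Chitra, Elyanow and Raphael found in simulations that such methods barely improve on ranking genes by score, and asked which networks provide a benefit. We answer this question for every connected network, in the Gaussian model where the altered subnetwork contains a fixed fraction $\alpha$ of the $n$ vertices and has a fixed mean.

Let $e^{-nD}$ be the probability that a random vertex set of density $\alpha$ is connected and has size $\alpha n$. We prove that the largest possible reduction in misclassification loss per vertex lies between $cD^C$ and $CD$, with constants that do not depend on the network. As a result, a network is asymptotically useless exactly when it has a dominating set of $o(n)$ vertices. The lower bound comes from a new algorithm, NetGate, whose output need not be connected.

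We also show that reporting a subnetwork can be worse than ignoring the network. Suppose that the altered subnetwork is uniformly random, and that the network is locally sparse, with bounded degrees and minimum degree at least a large constant times the logarithm of the maximum degree. Then the network is informative. Yet for $\alpha\le1/2$ and large $n$, every method with connected output misclassifies more genes on average than a single-gene test.

## 1 Introduction

Many analyses of high-throughput data begin with a score for each gene and a network of interactions between genes. Algorithms such as jActiveModules [13], heinz [9] and NetMix [16] then report a connected set of high-scoring genes. This practice rests on two assumptions. The first is that connectivity carries information about which genes are altered. The second is that one should use this information by returning a connected set.

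The NetMix paper [16] formalized the task as the Altered Subnetwork Problem and questioned the first assumption. In its simulations, a random connected set containing 5% of the vertices was altered, and network methods did only slightly better than the same methods without a network. Its authors suggested that most vertex sets in a biological network are close to connected ones, pointing to small diameter and short paths. They expected the connected and unstructured maximum likelihood estimators (MLEs) to have similar bias for this reason, and they asked for a characterization of the networks that provide a benefit. Later experiments found that many methods perform about as well on randomly rewired networks as on real ones [14].

Existing theory does not settle this question. The closest work is by Chitra et al. [8]. They prove that the unstructured MLE is biased and give a counting condition under which a structured MLE is unbiased, but they do not determine the best attainable accuracy. Results on network anomalies [4, 15] concern detection, and the sharp results of [1] concern sparse sets without structure. Results on localization [19, 17] determine error rates up to constant or logarithmic factors. In the regime of [16], the error is typically of order $n$ with or without the network, so any benefit lies in the leading constant.

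We study that constant, with the altered fraction and the mean held fixed. We show that the benefit of any connected network is polynomially equivalent to the exponential rarity of its connected sets (Theorem 1). This proves the hypothesis of [16] that a network is useless when most sets are close to connected ones, and it proves the converse. The deciding quantity is the domination number, not the diameter (Theorem 2). The converse depends on the structure of connectivity: other constraints can be exponentially restrictive and still useless.

We then show that the second assumption can fail even when the first holds. On locally sparse networks of large, bounded degree, the cost of connecting the output exceeds all the information in the network (Theorem 5). On bounded-degree networks of high vertex connectivity, connected outputs lose all but an exponentially small fraction of the discoveries available at a stringent false discovery rate (Theorem 6). Both statements concern a uniformly random altered subnetwork, and both apply to all estimators, whatever their running time.

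## 2 Altered Subnetworks, Rarity, and the Value of a Network

### 2.1 Network Value Problem

Fix $\alpha,\tau\in(0,1)$ and $\mu>0$. The symbols $c$ and $C$ denote positive constants that depend only on these three numbers and may change from line to line. Logarithms are natural, $h$ is the binary entropy, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

Let $G=(V,E)$ be a connected graph on $n$ vertices, where $k=\alpha n$ is an integer. We write $d_v$ for the degree of $v$. For $K\subseteq V$, let $\partial K$ be the set of vertices outside $K$ with a neighbor in $K$, and let $N[K]=K\cup\partial K$. Let $\mathcal C_k$ be the family of connected $k$-sets.

The altered subnetwork is an unknown $A\in\mathcal C_k$. The scores $X_v$ are independent, with law $N(\mu,1)$ for $v\in A$ and $N(0,1)$ otherwise. An estimate $S$ has loss

$$\ell(S,A)=\tau|S\setminus A|+(1-\tau)|A\setminus S|.$$

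For $\tau=1/2$ this is half the number of misclassified genes. If $|S|=k$, it equals $k(1-F)$, where $F$ is the F-measure.

The baseline is the *single-gene test*, which thresholds the NetMix responsibility

$$r(x)=\frac{\alpha\phi(x-\mu)}{\alpha\phi(x-\mu)+(1-\alpha)\phi(x)}.$$

It reports $\{v:X_v>x_0\}$, where $r(x_0)=\tau$. For every $k$-set $A$, its expected loss is $nL_0$ and its expected size is $an$, where

$$L_0=(1-\alpha)\tau\bar\Phi(x_0)+\alpha(1-\tau)\Phi(x_0-\mu),\qquad a=(1-\alpha)\bar\Phi(x_0)+\alpha\bar\Phi(x_0-\mu).$$

**Network Value Problem.** *Given $G$, determine*

$$\operatorname{val}(G)=L_0-\frac1n\inf_{\hat A}\max_{A\in\mathcal C_k}\mathbb E\,\ell(\hat A,A).$$

*Estimators may be randomized, may use $G$, $\alpha$ and $\mu$, and may return any subset of $V$.*

Let $\overline{\operatorname{val}}(G)$ be the same quantity with the maximum replaced by the average over $\mathcal C_k$. This version corresponds to the simulations in [16].

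### 2.2 Value and Rarity

Let $R$ contain each vertex independently with probability $\alpha$.

**Definition 1.** *The* rarity *of connected sets in $G$ is*

$$D(G)=-\frac1n\log\Pr(R\in\mathcal C_k)=h(\alpha)-\frac1n\log|\mathcal C_k|.$$

Note that $0<D(G)\le\log2$. Our first result holds at every finite $n$. Proofs are deferred to the supplement.

**Theorem 1.** *For every connected graph $G$,*

$$c\,D(G)^C\le\operatorname{val}(G)\le\overline{\operatorname{val}}(G)\le C\,D(G).$$

The complete graph has $D=O(\log n/n)$, so $L_0$ is asymptotically the best loss attainable without a network. The exponent in the lower bound cannot in general be 1 (Theorem 5).

A set $W$ is *dominating* if $N[W]=V$. The domination number $\gamma(G)$ is the smallest size of such a set. Let $\hat A_G$ maximize $\Gamma(S)=|S|^{-1/2}\sum_{v\in S}X_v$ over connected sets. This is the MLE that jActiveModules seeks [16].

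**Theorem 2.** *For a sequence of connected graphs with $n\to\infty$, the following are equivalent.*

1. *$\operatorname{val}(G)\to0$.*
2. *$\gamma(G)=o(n)$.*
3. *$R$ can be made connected by adding $o(n)$ vertices in expectation.*
4. *$D(G)\to0$.*
5. *For some, or equivalently every, sequence $A\in\mathcal C_k$, the MLE is essentially a threshold set: $\min_x|\hat A_G\,\triangle\,\{v:X_v>x\}|=o_P(n)$.*

*Suppose that these conditions hold, and let $Y\sim\alpha N(\mu,1)+(1-\alpha)N(0,1)$. If $\mathbb E[Y\mathbf 1\{Y>x\}]/\sqrt{\Pr(Y>x)}$ has a unique maximizer, then $|\hat A_G|/n$ has the same asymptotic bias as the unstructured MLE.*

Condition 2 does not involve $\alpha$, $\mu$ or $\tau$. A network that is useless at one signal strength is therefore useless at all of them.

Diameter does not decide the matter. A clique with one pendant vertex attached to each of its vertices has diameter 3 and $\gamma=n/2$, so it is useful. A chain of $\sqrt n$ cliques of size $\sqrt n$ has large diameter and $\gamma\le\sqrt n$, so it is useless.

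Value and rarity can be defined for any family of $k$-sets. The upper bound in Theorem 1 holds for all families, but the lower bound does not.

**Proposition 1.** *For all large $n$, there is a family of $k$-sets with $D\ge c$ and $\overline{\operatorname{val}}\le C\log n/n$.*

This is the familiar behavior of a random code used above capacity [12]. The lower bound in Theorem 1 says that connectivity never behaves in this way.

## 3 The NetGate Algorithm

### 3.1 Gates

Connectivity is a global constraint. We show that whenever it is restrictive, it imposes many disjoint constraints on few vertices each.

**Definition 2.** *Let $s,t\ge1$ be integers. An $(s,t)$-*gate *is a pair $(v,\partial K)$, where $K$ is connected, $v\in K$, $|K|\le s$ and $|\partial K|\le t$. Its* support *is $\{v\}\cup\partial K$.*

If $s<k$, then every $A\in\mathcal C_k$ that contains $v$ also meets $\partial K$.

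**Theorem 3.** *Let $m$ be the size of any maximal family of $(s,t)$-gates with disjoint supports in a connected graph $G$. Then $R$ has a connected superset $R^+$ with*

$$\mathbb E|R^+\setminus R|\le3(t+1)m+3ne^{-\alpha^2t/16}+2n/s.\tag{1}$$

*Consequently,*

$$\frac{D(G)^2}{4}\le\frac{6(t+1)m}{n}+6e^{-\alpha^2t/16}+\frac4s+\frac1{2\sqrt n}.\tag{2}$$

Censor-Hillel et al. [7] proved that sampling the vertices of a $t$-connected graph with probability $\alpha$ preserves connectivity when $\alpha^2t$ is a large multiple of $\log n$. Theorem 3 is a local counterpart for arbitrary graphs, with no dependence on $\log n$. As in [7], we start from a dominating set and merge its components. We control the merging with Harris's inequality. The exponential decay in $t$ is what makes the bound in Theorem 1 polynomial.

### 3.2 NetGate Algorithm

NetGate gives a bonus to a boundary vertex of a gate when the inner vertex looks altered and the earlier boundary vertices do not. Put

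$$b=\frac{\tau\phi(x_0)}{\alpha},\qquad\beta=\min(\alpha,1-\alpha),\qquad\zeta=\frac{1+\mu^{-2}}{\beta^2}.$$

**NetGate algorithm.** The input is $G$, the scores, $\alpha$, $\mu$, $\tau$, and integers $s<k$ and $t$.

1. Greedily choose a maximal family of $(s,t)$-gates with disjoint supports.
2. For each chosen gate $(u_0,\{u_1,\dots,u_j\})$, set $Y_0=X_{u_0}/(\alpha\mu)$ and $Y_i=(1-X_{u_i}/\mu)/(1-\alpha)$ for $i\ge1$.
3. Set $w_{u_0}=-1/\alpha$ and $w_{u_i}=Y_0\cdots Y_{i-1}/(1-\alpha)$ for $i\ge1$. Set $w_v=0$ outside the supports.
4. Report $\{v:X_v+\delta w_v>x_0\}$, where $\delta=4b/((t+1)\zeta^{t+1})$.

The gates at $v$ can be listed by growing $K$ from $v$ and branching on whether each new neighbor joins $K$ or $\partial K$. The running time is therefore $(s+t+1)^{t+1}\operatorname{poly}(n)$.

**Theorem 4.** *If NetGate chooses $m$ gates, then for every $A\in\mathcal C_k$ its expected loss is at most*

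$$nL_0-\frac{2b^2m}{(t+1)\zeta^{t+1}}.$$

*Suppose that $0<\eta\le D(G)$ and $n\ge66/(\alpha\eta^4)$. With $s=\lceil64/\eta^2\rceil$ and $t=\lceil16\alpha^{-2}\log(96/\eta^2)\rceil$, the expected loss is at most $n(L_0-c\eta^C)$.*

Thus NetGate is never worse in expectation than the single-gene test. If any estimator improves on that test by $\Omega(n)$, then NetGate with suitable fixed $s,t$ does so too, in polynomial time and on every altered subnetwork of size $k$.

## 4 Results for Methods That Report Subnetworks

In this section, $A$ is uniformly distributed on $\mathcal C_k$. The lower bounds then also hold in the worst case.

### 4.1 Misclassified Genes

Call $G$ *$g$-sparse* if every set of at most $g$ vertices spans no more edges than it has vertices. Graphs of girth greater than $g$ are $g$-sparse. For fixed $g$ and $d\ge3$, a random $d$-regular graph is connected and $g$-sparse with probability tending to one [18]. Let $\operatorname{iso}(S)$ be the number of isolated vertices in the subgraph induced by $S$.

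**Theorem 5.** *Assume that $a\le\alpha$. There is a constant $C_0=C_0(\alpha,\mu,\tau)$ with the following property. Let $G$ be connected and $g$-sparse, with all degrees in $[d,\Delta]$ and $d\ge C_0\log\Delta$. If $g$ and $n$ are large enough in terms of $\alpha,\mu,\tau,\Delta$, then every estimator satisfies*

$$\mathbb E\,\ell(\hat A,A)\ \ge\ nL_0+\frac{c}{\Delta^3}\sum_{v\in V}(1-a)^{d_v}-\mathbb E\operatorname{iso}(\hat A).\tag{3}$$

*If $G$ is also $d$-regular, then $\overline{\operatorname{val}}(G)\le D(G)^{1+c}$.*

A connected set has at most one isolated vertex. So on these networks jActiveModules, heinz and NetMix all lose to the single-gene test by $\Omega(n)$, however they are tuned. The same is true of any method that reports several modules with at least two genes each. These networks have $\gamma(G)\ge n/(\Delta+1)$, so NetGate beats the single-gene test on them by $\Omega(n)$.

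The assumption $a\le\alpha$ covers two main cases.

- **Misclassification.** If $\tau=1/2$ and $\alpha\le1/2$, then $x_0\ge\mu/2$. Since $\bar\Phi/\phi$ is decreasing, the single-gene test has no more false positives than false negatives in expectation. Hence $a\le\alpha$.
- **F-measure.** Choose $\tau$ so that $a=\alpha$, as NetMix does. Then (3) shows that every connected estimator of size $k$ has a strictly smaller limiting expected F-measure than the list of the $k$ top scores.

The cause is a difference between two exponential rates. The single-gene test selects $v$ and none of its neighbors with probability of order $(1-a)^{d_v}$, and a connected output must pay to repair each such event. Connectivity is informative at $v$ only when the scores give strong evidence that no neighbor is altered. That is exponentially rarer.

### 4.2 Discoveries at a Stringent False Discovery Rate

The gap in (3) is linear in $n$ but small in absolute terms. When high precision is required, the relative loss is much larger, and no sparsity assumption is needed. We say that $\hat A$ has *marginal FDR at most $\theta$* if $\mathbb E|\hat A\setminus A|\le\theta\,\mathbb E|\hat A|$.

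**Theorem 6.** *For $\Delta\ge\Delta_0(\alpha,\mu)$ there is a level $\theta=\exp(-(2\mu+o(1))\sqrt{\log\Delta})$, where $o(1)\to0$ as $\Delta\to\infty$, such that the following hold on every connected graph with degrees at most $\Delta$.*

1. *Some threshold on the scores has marginal FDR at most $\theta$ and reports at least $n\Delta^{-3}$ altered genes in expectation.*
2. *Every estimator with connected or empty output and marginal FDR at most $\theta$ satisfies $\mathbb E|\hat A|\le\Delta nD(G)+2\log(n+1)$.*

*If $G$ is $\kappa$-vertex-connected with $\kappa\ge2$, then $D(G)\le5e^{-\alpha^2(\kappa-1)/32}+o(1)$ as $n\to\infty$ with $\Delta$ fixed.*

In particular, if $\kappa\ge C\log\Delta$ and $n$ is large, a connected output retains at most an $e^{-c\kappa}$ fraction of the discoveries made without the network.

## 5 Discussion

For altered subnetworks of linear size and fixed mean, the question raised in [16] has a combinatorial answer. A connected network helps exactly when it has no sublinear dominating set, and the rarity of its connected sets determines the benefit up to a power. We have also separated knowing that $A$ is connected from requiring $\hat A$ to be connected. On the networks of Section 4, the knowledge helps and the requirement hurts. This supports reporting gene-level posterior probabilities, as proposed in [2].

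The results have limits. The constants are not optimized, and we make no claim about the performance of NetGate on real data. Protein interaction networks have many vertices of low degree and so fall outside Theorem 5. That theorem is therefore consistent with the small gain observed for NetMix in [16]. Our bounds are also not uniform as $\alpha\to0$.

Two problems remain open. The first is to find the best exponent in Theorem 1. The second is to characterize the networks on which some connected estimator beats the single-gene test.

## Supplement: Proofs

Write $z_v=\mathbf 1\{v\in A\}$, and let $X_{-v}$ denote the scores other than $X_v$. We use $\operatorname{Ent}$ for Shannon entropy, $\operatorname{KL}$ for relative entropy, and $\operatorname{kl}$ for relative entropy between Bernoulli laws. We need three standard facts.

- **(F1)** In a connected graph, a dominating set with $j$ components can be made connected by adding at most $2(j-1)$ vertices [10].
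- **(F2)** If all degrees are at most $\Delta$, then each vertex lies in at most $(e\Delta)^{j-1}$ connected $j$-sets [6].
- **(F3)** For probability laws $P,Q$ and bounded $f$, we have $\mathbb E_Pf\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^f$.

### S1 Upper bounds on the value

Let $\mathcal S$ be a nonempty family of $k$-sets. Let $P$ be the model with $A$ uniform on $\mathcal S$, and let $Q$ be the model with $A=R$. Under $Q$, the scores are independent draws from the Gaussian mixture. Put $\pi_v=P(v\in A\mid X)$ and $\omega=\Phi(-\mu/2)$.

Let $O$ contain each vertex independently with probability $\rho$. Let $P_O$ and $Q_O$ be the laws of $z_O$ in the two models, and define

$$I(\rho)=\mathbb E_O\operatorname{KL}(P_O\|Q_O),\qquad I_*=I(1-\omega).$$

Finally, obtain $R'$ from $R$ by resampling the membership of each vertex independently with probability $\omega$.

**Lemma 1.** *With expectations under $P$:*

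*(a) $\operatorname{KL}(P_X\|Q_X)\le I_*$ and $\sum_v\mathbb E(\pi_v-r(X_v))^2\le I_*/(2\omega)$.*

*(b) With $S^*=\{v:\pi_v>\tau\}$, every estimator satisfies*

$$\mathbb E\,\ell(\hat A,A)\ge nL_0-CI_*+\mathbb E\sum_{v\in\hat A\triangle S^*}|\pi_v-\tau|.$$

*(c) $I_*\le-\log\Pr(R\in\mathcal S)$, and*

$$I_*\le\log\frac{\Pr(R\in\mathcal S,\ R'\in\mathcal S)}{\Pr(R\in\mathcal S)^2}.$$

*Proof.* We use the area argument for erasure channels [5]. Differentiating in $\rho$ and applying the chain rule gives

$$I'(\rho)=\sum_v\mathbb E\operatorname{kl}\big(P(z_v=1\mid O\setminus\{v\},z_{O\setminus\{v\}})\,\big\|\,\alpha\big).$$

This is nonnegative, and it is nondecreasing in $\rho$ by Jensen's inequality.

The densities $\phi(x)$ and $\phi(x-\mu)$ have a common part of mass $2\omega$. Hence $X$ can be generated coordinate by coordinate from $(O,z_O)$ with $\rho=1-2\omega$. Data processing gives $\operatorname{KL}(P_X\|Q_X)\le I(1-2\omega)\le I_*$. With $q_v=P(z_v=1\mid X_{-v})$, it also gives

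$$\sum_v\mathbb E\operatorname{kl}(q_v\|\alpha)\le I'(1-2\omega)\le I_*/\omega.\tag{4}$$

Given $X_{-v}$, compare the laws of $(z_v,X_v)$ under the priors $q_v$ and $\alpha$. The chain rule shows that $\mathbb E\operatorname{kl}(\pi_v\|r(X_v))\le\mathbb E\operatorname{kl}(q_v\|\alpha)$. Pinsker's inequality completes (a).

For (b), the posterior loss of $\hat A$ exceeds that of $S^*$ by $\sum_{v\in\hat A\triangle S^*}|\pi_v-\tau|$. The expected loss of $S^*$ is $\sum_v\mathbb E\Psi(q_v)$, where

$$\Psi(q)=\inf_x\big[(1-q)\tau\bar\Phi(x)+q(1-\tau)\Phi(x-\mu)\big].$$

The function $\Psi$ is bounded on $[0,1]$ and smooth near $\alpha$, with $\Psi(\alpha)=L_0$. Therefore

$$\Psi(q)\ge L_0+\Psi'(\alpha)(q-\alpha)-C(q-\alpha)^2\qquad(0\le q\le1).$$

The linear terms cancel because $\sum_v\mathbb Eq_v=k$. The quadratic terms are bounded by (4) and Pinsker's inequality.

The first bound in (c) is $I_*\le I(1)$. For the second, take $\rho=1-\omega$. Then

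$$P_O/Q_O=\Pr(R\in\mathcal S\mid O,R\cap O)/\Pr(R\in\mathcal S).$$

Jensen's inequality gives $I_*\le\log\mathbb E_O\mathbb E_Q(P_O/Q_O)^2$. Two conditionally independent copies of $R$ given $(O,R\cap O)$ have the law of $(R,R')$, which proves the bound. ∎

Parts (b) and (c) give $\overline{\operatorname{val}}\le CD$ for every family.

*Proof of Proposition 1.* Put $c_1=2\omega\alpha(1-\alpha)$. Then $c_1<h(\alpha)$ and $\Pr(R=R')\le e^{-c_1n}$. Include each $k$-set in $\mathcal S$ independently with probability $e^{-c_1n}$.

The mean of $\Pr(R,R'\in\mathcal S)$ is at most $e^{-2c_1n}+e^{-c_1n}\Pr(R=R')\le2e^{-2c_1n}$. Also, $|\mathcal S|$ is within a factor 2 of its mean with probability tending to one, and $\Pr(|R|=k)\ge1/(n+1)$. So some $\mathcal S$ satisfies

$$\frac{e^{-c_1n}}{2(n+1)}\le\Pr(R\in\mathcal S)\le2e^{-c_1n},\qquad\Pr(R,R'\in\mathcal S)\le8e^{-2c_1n}.$$

This family has $D\ge c_1-o(1)$ and $I_*\le\log(32(n+1)^2)$. Apply Lemma 1(b). ∎

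### S2 Proof of Theorem 3

**Lemma 2.** *Let $Z$ be a random vertex set with a connected superset $Z^+$, and put*

$$y=\min\Big\{\tfrac12,\ \tfrac1n\big(2\,\mathbb E|Z^+\setminus Z|+\mathbb E\big||Z|-k\big|\big)\Big\}.$$

*Then $\log|\mathcal C_k|\ge\operatorname{Ent}(Z)-nh(y)$.*

*Proof.* Turn $Z^+$ into a set $\tilde Z\in\mathcal C_k$ by repeatedly adding a boundary vertex or deleting a leaf of a spanning tree. Then $|Z\triangle\tilde Z|\le2|Z^+\setminus Z|+||Z|-k|$. By subadditivity of entropy and concavity of $h$,

$$\operatorname{Ent}(Z)\le\operatorname{Ent}(\tilde Z)+\operatorname{Ent}(Z\triangle\tilde Z)\le\log|\mathcal C_k|+nh(y).\qquad∎$$

Since $\operatorname{Ent}(R)=nh(\alpha)$, $\mathbb E||R|-k|\le\sqrt n/2$ and $h(y)\le2\sqrt y$, inequality (2) follows from (1). We now prove (1).

**A dominating set.** Let $H$ be the union of the supports, so that $|H|\le(t+1)m$. By maximality, the support of every gate meets $H$.

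Write $R=R_1\cup R_2$, where $R_1$ and $R_2$ are independent random sets of densities $\alpha/2$ and $p_1=\alpha/(2-\alpha)\ge\alpha/2$. Put

$$Z_0=V\setminus N[H\cup R_1],\qquad W_0=H\cup R_1\cup Z_0.$$

The set $W_0$ is dominating. A vertex $v\notin N[H]$ has degree greater than $t$, since otherwise $(v,\partial\{v\})$ would be a gate avoiding $H$. Thus $\mathbb E|Z_0|\le n(1-\alpha/2)^t\le ne^{-\alpha^2t/16}$.

Condition on $R_1$. Give each vertex a *center* in $W_0$, as follows. A vertex of $W_0$ is its own center. Any other vertex takes a neighbor in $W_0$, chosen in $H$ if possible.

Let $W$ be the union of $W_0$ and a random set of density $p$, and let $f(p)$ be its expected number of components. Each component defines a *class*, consisting of the vertices whose centers lie in it. The classes partition $V$, and each class meets $W$ in exactly its component.

Call a class $U$ *good* if $|U|\le s$ and $U\cap H=\varnothing$. At most $|H|+n/s$ classes are not good. By the choice of centers, a good class satisfies $N[U]\cap H=\varnothing$.

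A *bridge* of $U$ is a vertex outside $W$ that has neighbors in both $W\cap U$ and $W\setminus U$.

**Claim.** *Conditional on a fixed set $U$ being a good class, its expected number of bridges is at least $pt$.*

Fix $v\in U\cap W_0$, and let $T_0$ be its set of neighbors outside $U$. Every vertex of $T_0$ is a bridge, because it lies outside $W$ and its center lies outside $U$.

Let $\nu$ be the size of a maximum matching among the edges between $U\setminus\{v\}$ and $V\setminus(U\cup T_0)$. By König's theorem, these edges have a vertex cover $T_1$ of size $\nu$. The component $K$ of $v$ in $G-(T_0\cup T_1)$ lies in $U$, and $\partial K\subseteq T_0\cup T_1$. Since $N[U]$ avoids $H$, the pair $(v,\partial K)$ is not a gate. Therefore

$$|T_0|+\nu>t.$$

Now condition also on $W\setminus U$, and let $U_1$ be the set of vertices in $U$ with a neighbor in $W\setminus U$. The set $U$ is a class exactly when $W\cap U_1=\varnothing$ and $W\cap U$ is connected. The second event is increasing, because every vertex of $U$ equals or is adjacent to its center in $W_0\cap U$. Increasing events are positively correlated under a product measure (Harris's inequality [3]). Hence each vertex of $U\setminus U_1$ lies in $W$ with conditional probability at least $p$.

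Consider a matching edge $uu'$ with $u\in U$. If $u\in U_1$, then $u$ is a bridge. Otherwise $u\in W$ with probability at least $p$, and in that event $u'$ is a bridge. All these bridges are distinct, so their expected number is at least $|T_0|+p\nu\ge pt$. This proves the claim.

**Merging components.** Adding a vertex adjacent to $j$ components reduces their number by $j-1$. Here $j\ge1$ because $W$ is dominating, and $j-1\ge j/2$ when $j\ge2$. Differentiating in $p$ and applying the claim gives

$$-f'(p)\ge\frac12\,\mathbb E\sum_{\text{classes }U}\#\{\text{bridges of }U\}\ge\frac{pt}{2}\Big(f(p)-|H|-\frac ns\Big).$$

Since $f(0)\le n$, it follows that $f(p)\le|H|+n/s+ne^{-tp^2/4}$. At $p=p_1$ we may take $W=R\cup H\cup Z_0$. By (F1),

$$\mathbb E|R^+\setminus R|\le|H|+\mathbb E|Z_0|+2\big(|H|+n/s+ne^{-\alpha^2t/16}\big).$$

This gives (1). ∎

### S3 Proofs of Theorems 4 and 1

**Lemma 3.** *Fix a $k$-set $A$. Suppose that each $w_v$ is a function of $X_{-v}$, and that*

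$$\sum_v(z_v-\alpha)\,\mathbb Ew_v\ge M_1>0,\qquad\sum_v\mathbb Ew_v^2\le M_2.$$

*Then, with $\delta=4bM_1/M_2$, the set $\{v:X_v+\delta w_v>x_0\}$ has expected loss at most $nL_0-2b^2M_1^2/M_2$.*

*Proof.* Given $X_{-v}$, the expected loss at $v$ is $\psi_{z_v}(\delta w_v)$, where

$$\psi_0(y)=\tau\bar\Phi(x_0-y),\qquad\psi_1(y)=(1-\tau)\Phi(x_0-y-\mu).$$

The equation $r(x_0)=\tau$ gives $\psi_z'(0)=-b(z-\alpha)$. Also $|\psi_z''|\le\sup|\phi'|\le1/4$. By Taylor's theorem, the total expected loss is at most $nL_0-b\delta M_1+\delta^2M_2/8$. ∎

*Proof of Theorem 4.* Fix a chosen gate $(u_0,\{u_1,\dots,u_j\})$. Put $e_i=\mathbb E[Y_0\cdots Y_i]$ and $e_{-1}=1$. By independence,

$$(z_{u_i}-\alpha)\,\mathbb Ew_{u_i}=e_{i-1}-e_i\qquad(0\le i\le j).$$

Since $A$ is connected and $s<k$,

$$e_j=\frac{z_{u_0}}{\alpha}\prod_{i=1}^j\frac{1-z_{u_i}}{1-\alpha}=0.$$

The sum over the gate therefore telescopes to 1. Moreover $\mathbb EY_i^2\le\zeta$, so $\mathbb Ew_{u_i}^2\le\zeta^{t+1}$. Lemma 3 with $M_1=m$ and $M_2=m(t+1)\zeta^{t+1}$ proves the first assertion. (If $m=0$, NetGate is the single-gene test.)

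With the stated $s$, $t$ and $n$, we have $s<k$, and each of the last three terms in (2) is at most $\eta^2/16$. Hence $m\ge\eta^2n/(96(t+1))$. Since $t\le C\log(2/\eta)$, the improvement is at least $c\eta^Cn$. ∎

*Proof of Theorem 1.* The upper bound was proved in S1, and the middle inequality is immediate. Write $D=D(G)$. If $n\ge66/(\alpha D^4)$, apply Theorem 4 with $\eta=D$.

Otherwise, take $w_v=-\sum_{u\ne v}(X_u/\mu-\alpha)$. Since $|A|=\alpha n$, we have $\mathbb Ew_v=z_v-\alpha$. Lemma 3 applies with $M_1=\alpha(1-\alpha)n$ and $M_2=(1+\mu^{-2})n^2$. It gives $\operatorname{val}(G)\ge c/n\ge c\alpha D^4/66$. ∎

### S4 Proof of Theorem 2

Let $m_t$ be the largest number of disjoint sets $N[v]$ with $d_v\le t$. The union of such a family dominates every vertex of degree at most $t$. To dominate the other vertices, take a random set of density $\log(t+1)/(t+1)$ and add those that it fails to dominate, as in [3]. This gives

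$$\gamma(G)\le(t+1)m_t+n\,\frac{1+\log(t+1)}{t+1}.\tag{5}$$

**Conditions 1–4.** If condition 1 holds, Theorem 4 with $s=1$ shows that every maximal family of such neighborhoods has size $o(n)$, for each fixed $t$. The proof of that theorem applies to any maximal family, so $m_t=o(n)$. Then (5) gives condition 2.

Under condition 2, (F1) gives a connected dominating set $W$ of size $o(n)$. Every superset of $W$ is connected, which gives condition 3. Condition 3 implies condition 4 by Lemma 2, and condition 4 implies condition 1 by Theorem 1.

**Sizes of the MLEs.** Let $\hat A_0$ be the unstructured MLE. By the law of large numbers, for each $\epsilon>0$ there is $\epsilon'>0$ such that, with probability tending to one,

$$\sum_{v\in S}X_v^2\le\epsilon n\quad\text{whenever }|S|\le\epsilon'n.\tag{6}$$

Both MLEs have score at least $\Gamma(A)=(\mu\sqrt\alpha+o_P(1))\sqrt n$. By (6) and the Cauchy–Schwarz inequality, $\Gamma(S)/\sqrt n$ is near $0$ when $|S|/n$ is near $0$. It is near $\mu\alpha<\mu\sqrt\alpha$ when $|S|/n$ is near $1$. Hence both MLEs have size in $[cn,(1-c)n]$ with probability tending to one.

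**Condition 2 implies condition 5 for every sequence $A$.** With $W$ as above, (6) gives

$$\Gamma(\hat A_G)\ge\Gamma(\hat A_0\cup W)=\Gamma(\hat A_0)-o_P(\sqrt n).$$

Choose $x$ so that $S=\{v:X_v>x\}$ has size $|\hat A_G|$. Since $\Gamma(\hat A_G)\le\Gamma(S)\le\Gamma(\hat A_0)$,

$$\sum_{v\in S\triangle\hat A_G}|X_v-x|=\sum_{v\in S}X_v-\sum_{v\in\hat A_G}X_v=o_P(n).$$

For fixed $\epsilon>0$, with probability tending to one no interval of length $2\epsilon$ contains more than $2\epsilon n$ scores. Hence $|S\triangle\hat A_G|=o_P(n)$.

Both $S$ and $\hat A_0$ are threshold sets whose thresholds are bounded with probability tending to one, and both maximize $\Gamma$ up to $o_P(\sqrt n)$. On bounded intervals, $\Gamma(\{v:X_v>x\})/\sqrt n$ converges uniformly in probability to the function in the theorem. If that function has a unique maximizer, both thresholds converge to it. The two relative sizes then have the same limit, which proves the statement about bias.

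**Condition 5 for one sequence $A$ implies condition 2.** Suppose that $\gamma(G)=\Omega(n)$ along a subsequence. By (5), $m_t=\Omega(n)$ along it for some fixed $t$. By the bounds on $|\hat A_G|$, the threshold in condition 5 lies in a fixed interval $[-x^*,x^*]$ with probability tending to one.

In each of the $m_t$ neighborhoods, independently and with probability bounded below, the central vertex scores above $x^*$ and all others score below $-x^*$. A connected set of size at least 2 disagrees with the threshold set in each such neighborhood. This contradicts condition 5. ∎

### S5 Proof of Theorem 5

Put

$$\lambda_v=\alpha(1-\alpha)^{d_v},\qquad\Lambda=\sum_v\lambda_v,\qquad p=(1-\alpha)^d,\qquad M=(\Delta+1)^2.$$

In this section, $\varepsilon$ denotes a quantity of the form $C\Delta^Ce^{-cd}$, whose constants may change between occurrences and do not depend on $C_0$. Taking $C_0$ large makes $\Delta$ large and makes each such quantity smaller than any prescribed power of $1/\Delta$. Since $\Lambda\ge\alpha(1-\alpha)^\Delta n$, terms that are $o(n)$ for fixed $\Delta$ can be absorbed into $\varepsilon\Lambda$.

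Sparsity has two consequences. First, two vertices have at most two common neighbors. Second, counting the edges that meet $K$ gives

$$|\partial K|\ge\sum_{v\in K}(d_v-2)\qquad\text{whenever }|N[K]|\le g.\tag{7}$$

We use the following form of the local lemma [11]. Consider events $B_i$ in a product space, each of probability at most $p_0$ and each sharing variables with at most $M$ of the events, where $4p_0M\le1$. For an index set $J$, let $\mathcal N_J$ be the event that no $B_i$ with $i\in J$ occurs. If an event $\mathcal E$ shares variables with at most $j$ of these $B_i$, then

$$\Pr(\mathcal E\mid\mathcal N_J)\le(1-2p_0)^{-j}\Pr(\mathcal E).\tag{8}$$

Note that $(1-2p_0)^{-M}\le2$. For $i\notin J$, write $l\sim i$ if $B_l$ and $B_i$ share variables. Then

$$\Pr(B_i\mid\mathcal N_J)\ge\Pr(B_i)-2\sum_{l\in J,\ l\sim i}\Pr(B_i\cap B_l).\tag{9}$$

To see this, let $J'=\{l\in J:l\not\sim i\}$. The left side is at least $\Pr(B_i\cap\mathcal N_{J\setminus J'}\mid\mathcal N_{J'})$. Now use the independence of $B_i$ and $\mathcal N_{J'}$, a union bound, and (8).

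**Step 1: isolated vertices.** Let $B_v$ be the event that $v$ is an isolated vertex of $R$. It has probability $\lambda_v\le p$. Let $B_v'$ be the same event for $R'$.

For $u\ne v$, at least $d-3$ neighbors of $u$ lie outside $N[v]$. So the intersection of either of $B_v,B_v'$ with either of $B_u,B_u'$ has probability at most $\lambda_v(1-\alpha)^{d-3}$. Also,

$$\Pr(B_v\cap B_v')\le\lambda_v(1-\omega\alpha)^d.$$

Exclude the events $B_v$ one at a time, using (8) and (9). Then do the same with the events $B_v\cup B_v'$. This gives

$$e^{-(1+\varepsilon)\Lambda}\le\Pr(\operatorname{iso}(R)=0)\le e^{-(1-\varepsilon)\Lambda},\tag{10}$$

$$\Pr(\operatorname{iso}(R)=\operatorname{iso}(R')=0)\le e^{-(2-\varepsilon)\Lambda}.\tag{11}$$

**Step 2: counting connected sets.** We show that

$$(1-\varepsilon)\Lambda\le nD(G)\le(1+\varepsilon)\Lambda.\tag{12}$$

The first inequality follows from (10).

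For the second, let $Z$ be $R$ conditioned on $\operatorname{iso}(R)=0$. Give the vertices independent uniform labels in $[0,1]$. Change $Z$ into a $k$-set $Z'$ by adding the nonmembers, or deleting the members, with the smallest labels. Applied to $R$, this operation would produce a uniform $k$-set. Data processing and (10) therefore give

$$\operatorname{Ent}(Z')\ge\log\binom nk-(1+\varepsilon)\Lambda.\tag{13}$$

By Hoeffding's inequality and (10), $||Z|-k|\le2\sqrt p\,n$ except with probability $2e^{-6pn}$. Call a vertex *marked* if its label is at most $\xi=8\sqrt p/\beta$. With probability $1-o(1)$, both $Z$ and its complement contain at least $2\sqrt p\,n$ marked vertices, so only marked vertices are changed.

In that case, a component $K$ of $Z'$ satisfies the following event $\mathcal E_K$: each vertex of $K$ is in $Z$ or marked, and each vertex of $\partial K$ is outside $Z$ or marked. We first bound these events with $R$ in place of $Z$. For a single vertex,

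$$\Pr(\mathcal E_{\{v\}}\setminus B_v)\le(\alpha+\xi)(1-\alpha+\xi)^{d_v}-\lambda_v\le\varepsilon\lambda_v.$$

For a connected set $K\ni v$ of size $j$ with $2\le j\le g/(\Delta+1)$, inequality (7) gives

$$\Pr(\mathcal E_K)\le(1-\alpha+\xi)^{|\partial K|}\le C\lambda_v(1-\alpha/2)^{(j-1)(d-2)}.$$

Conditioning on $\operatorname{iso}(R)=0$ excludes $B_v$. By (8), it multiplies each bound by at most $2^{|K|}$. Summing with (F2), the expected number of components of $Z'$ of size at most $g/(\Delta+1)$ is at most $\varepsilon\Lambda$. There are at most $n(\Delta+1)/g$ larger components. For large $g$, the expected total is thus at most $\varepsilon\Lambda$.

Next we connect these components. Choose an integer $i_0\le C\Delta$ with $n2^{-i_0}\le p\Lambda$. By (7), for large $g$ every ball of radius $i_0$ has at least $2^{i_0}$ vertices. A maximal family of disjoint such balls has at most $p\Lambda$ members, and every vertex is within distance $2i_0$ of one of their centers.

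Since $G$ is connected, the centers can be joined in a tree pattern by paths of length at most $4i_0+1$. This uses at most $(4i_0+1)p\Lambda$ vertices. Each component of $Z'$ can then be attached with at most $2i_0$ further vertices. Hence $Z'$ has a connected superset with at most $\varepsilon\Lambda$ extra vertices in expectation.

Finally, $h(y)\le y\log(e/y)$ gives $nh(\varepsilon\Lambda/n)\le C\Delta\varepsilon\Lambda$. Lemma 2, (13) and $\log\binom nk\ge nh(\alpha)-\log(n+1)$ now prove (12).

**Step 3: the information in the network.** Connected $k$-sets have no isolated vertices. In Lemma 1(c) with $\mathcal S=\mathcal C_k$, the leading terms from (11) and (12) cancel:

$$I_*\le-(2-\varepsilon)\Lambda+2(1+\varepsilon)\Lambda\le\varepsilon\Lambda.\tag{14}$$

Thus $\overline{\operatorname{val}}(G)\le\varepsilon D(G)$. For a $d$-regular graph we may take $\Delta=d$, and (12) gives $D(G)=(1\pm\varepsilon)\alpha(1-\alpha)^d$. This proves the last assertion of the theorem.

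**Step 4: the cost of avoiding isolated vertices.** Put $\Lambda_a=\sum_v(1-a)^{d_v}$. Since $a\le\alpha$, we have $\Lambda_a\ge\Lambda$. Greedy coloring with $M$ colors gives a set $V_0$ whose closed neighborhoods are disjoint and which satisfies

$$\sum_{v\in V_0}(1-a)^{d_v}\ge\Lambda_a/M.$$

Call $v\in V_0$ *stranded* if $X_v>x_0+1/\Delta$ and every neighbor of $v$ scores below $x_0-1/\Delta$. Under $Q$ these events are independent. The mixture density is at most 1, so their probabilities are at least

$$(a-1/\Delta)(1-a-1/\Delta)^{d_v}\ge c(1-a)^{d_v}.$$

Let $N$ count the stranded vertices. By (F3), Lemma 1(a) and (14),

$$\mathbb E_PN\ge-\log\mathbb E_Qe^{-N}-I_*\ge c\Lambda_a/M-\varepsilon\Lambda.$$

Choose $\sigma=c/\Delta\le1$ so that $|r(x_0\pm1/\Delta)-\tau|\ge2\sigma$. Call $u$ *atypical* if $|\pi_u-r(X_u)|>\sigma$. By Lemma 1(a), the expected number of atypical vertices is at most $I_*/(2\omega\sigma^2)\le\varepsilon\Lambda$.

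Suppose that $v$ is stranded and $N[v]$ has no atypical vertex. Then $\pi_v\ge\tau+\sigma$, and $\pi_u\le\tau-\sigma$ for every neighbor $u$. So either $v$ is an isolated vertex of $\hat A$, or $\hat A$ disagrees with $S^*$ at a vertex $u\in N[v]$ with $|\pi_u-\tau|\ge\sigma$. The neighborhoods are disjoint, so Lemma 1(b) gives

$$\mathbb E\,\ell(\hat A,A)\ge nL_0-\varepsilon\Lambda+\sigma\Big(\frac{c\Lambda_a}{M}-\varepsilon\Lambda-\mathbb E\operatorname{iso}(\hat A)\Big).$$

Since $\Lambda\le\Lambda_a$, this implies (3) when $C_0$ is large. ∎

### S6 Proof of Theorem 6

Define $x_1$ by $\bar\Phi(x_1-\mu)=\Delta^{-2}$, and put $u=1-r(x_1)$ and $\theta=u/16$. We have $x_1=(2+o(1))\sqrt{\log\Delta}$, and $1-r(x)$ is of order $e^{-\mu x}$ for large $x$. So $\theta$ has the stated form.

Define $x_2$ by $1-r(x_2)=\theta$, so that $x_2=x_1+O(1)$. Thresholding at $x_2$ has marginal FDR at most $\theta$. It reports $\alpha n\bar\Phi(x_2-\mu)=n\Delta^{-2-o(1)}$ altered genes in expectation. This proves part 1.

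Call $v$ *hot* if $X_v>x_1$. Under $Q$, vertices are hot independently, each with probability at most $\Delta^{-2}$. Let $N$ be the largest size of a connected set in which at least three quarters of the vertices are hot, with $N=0$ if there is none. By (F2), for large $\Delta$,

$$\mathbb E_Qe^N\le1+\sum_{j\ge1}e^j\,n(e\Delta)^j\,2^j\Delta^{-3j/2}\le n+1.$$

Write $D=D(G)$. By (F3) and Lemma 1, $\mathbb E_PN\le nD+\log(n+1)$.

A connected set $\hat A$ contains at least $(|\hat A|-N)/4$ vertices that are not hot. Each of them has $1-\pi_v\ge u/2$ unless $|\pi_v-r(X_v)|>u/2$. By Lemma 1, the expected number of these exceptions is at most $2nD/(\omega u^2)$. Therefore

$$\frac u{16}\,\mathbb E|\hat A|\ \ge\ \mathbb E\sum_{v\in\hat A}(1-\pi_v)\ \ge\ \frac u2\left(\frac{\mathbb E|\hat A|-\mathbb EN}{4}-\frac{2nD}{\omega u^2}\right).$$

Rearranging gives

$$\mathbb E|\hat A|\le2\log(n+1)+\Big(2+\frac{16}{\omega u^2}\Big)nD.$$

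Since $u=\Delta^{-o(1)}$, the coefficient of $nD$ is at most $\Delta$ for large $\Delta$. This proves part 2.

Finally, let $G$ be $\kappa$-vertex-connected, and take $t=\kappa-1$ and $s=\lceil\sqrt n\rceil$. Once $s+t<n$, there are no $(s,t)$-gates. Inequality (2) with $m=0$ gives the stated bound on $D(G)$. ∎
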